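# Non-Local Extremum Seeking with a Blind Amplitude Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single integrator with a spherical dither follows the gradient of a ball average of its objective function. We determine when a time-varying dither amplitude can lead it to the global maximizer of the objective itself. The maximizer is assumed to be unique, and the objective belongs to one of three classes that allow arbitrary local extrema: fast decay with positive integral, a given isotropic power-law decay, or an isotropic paraboloid with bounded ripples. Nonnegative amplitudes can fail even if the objective is known. If the amplitude may change sign, then for each class there is one open-loop schedule with the following property. Whenever the averaged system can be steered to the maximizer from every initial state with full knowledge of the objective, this schedule does so without that knowledge. This happens exactly when the maximizer lies in an explicitly described affine subspace, which is the whole space after an arbitrarily small perturbation. Convergence carries over to the center of the dither motion in the noise-free closed loop, with increasing dither frequencies and, for unbounded objectives, a clipped measurement. For compact families of such objectives, a periodic schedule gives practical exponential convergence under small measurement errors. These are existence results and give no bound on the search time.

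## 1 Introduction

Extremum seeking control optimizes the output of a system from measurements of that output alone. In the classical design [2], the response to a small dither is demodulated into a gradient estimate, and the state settles at a local maximum. This is not enough for a vehicle that has no position sensor and must find the strongest point of a cluttered signal field.

A larger dither can help, as shown for scalar problems in [3, 4, 5]. The scheme in [3] reduces the amplitude slowly and reaches the global maximum under an assumption on the bifurcation diagram of the averaged system. In higher dimensions, Suttner, Ebenbauer, and Dashkovskiy [1] construct a spherical dither that produces the gradient of a ball average of the objective. They prove practical stability if this average has no undesired critical points. Williams [6] obtains gradients of other averages for locally Lipschitz objectives. A maximizer of an average can, however, be far from the maximizer of the objective. Guarantees for a shrinking radius in numerical optimization, such as [7], assume that the optimizers at successive radii are close. Sampling methods such as [8] avoid this assumption, but they store data and use the sample positions. The outlook of [1] proposes a time-varying radius and expects that its design will need prior information on the shape of the objective.

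We answer this question for three classes of objectives with a unique global maximizer. We keep the dither, the gain, and the filter of [1], and we let the scalar amplitude depend on time.

- If the amplitude stays nonnegative, then even complete information does not suffice. There are robust traps from which no schedule escapes (Theorem 3).
- If the amplitude may change sign, then no information beyond the class is needed. One schedule makes the averaged system globally convergent for every objective whose maximizer can be approached from all initial states at all. We characterize these objectives and transfer the convergence to the closed loop (Theorem 1).
- On compact families of these objectives, a periodic schedule and fixed dither frequencies give practical exponential convergence, also under small measurement errors (Theorem 2).

We do not assume that any radius removes the local extrema.

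The proof has two parts. First, switching between amplitudes can stabilize any point that is computed from smoothed gradients by a formula with fixed coefficients. This part uses Lie brackets, as in [9], and polynomial approximation in an unknown parameter, as in ensemble control [10, 11, 12]. Such formulas are closely related to the oblivious algorithms of [13]. Second, these formulas can compare values of the objective, although they contain no comparisons or products. The unknown objective itself supplies the nonlinearity, much as an activation function does in [14].

Section 2 states the problem and Section 3 the control law. Section 4 contains the results and Section 5 gives examples. The three supporting propositions are proved in the Appendix.

## 2 Problem statement and underlying idea

Let $n\ge2$. We consider
$$\dot x=u,\qquad \hat y=J(x)+d(t) \tag{1}$$
in $\mathbb R^n$, where $d\in L_\infty$ is a disturbance with norm $\|d\|$. Only $\hat y$ is measured, and the aim is to maximize $J$.

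Throughout, $\mathcal C$ is one of the following three classes. The constants $C>0$, $\mu>0$, and $m\in\mathbb R^n$ depend on $J$ and are unknown.

- **(D)** $J$ is $C$-Lipschitz, $|J(x)|\le C(1+|x|)^{-n-2}$, and $\mu:=\int J>0$. Here $m:=\mu^{-1}\int xJ(x)\,dx$.
- **(P)** For a fixed $\gamma>0$, the function $J$ is $C$-Lipschitz and $\big|J(x)-\frac\mu\gamma|x-m|^{-\gamma}\big|\le C|x-m|^{-\gamma-2}$ for $|x-m|\ge1$.
- **(Q)** The function $J(x)+\frac\mu2|x-m|^2$ is $C$-Lipschitz and bounded in absolute value by $C$.

For $j\in\mathbb N$, let $\mathcal C_j$ be the set of all $J\in\mathcal C$ with $C,\mu,1/\mu,|m|\le j$. These sets exhaust $\mathcal C$. By the Arzelà–Ascoli theorem, they are compact under locally uniform convergence. Every $J\in\mathcal C$ attains its maximum, and the points that are sufficiently close to optimal in value lie in a ball that depends only on $j$.

Let $\mathbb B$ be the closed unit ball. As in [1], the ball average of radius $\rho>0$ and its gradient are
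$$\bar J_\rho(x):=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}J(x+\rho\xi)\,d\xi,\qquad \nabla\bar J_\rho(x)=\frac1{\rho\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}J(x+\rho s)\,s\,ds. \tag{2}$$
The second formula follows from the divergence theorem.

There is one obstruction that no choice of radii can overcome. We call an affine subspace $\mathcal A=x_0+V$ *balanced* if
$$\int_{\partial\mathbb B\cap V^\perp}J(x+\rho s)\,s\,ds=0\qquad\text{for all }x\in\mathcal A,\ \rho>0, \tag{3}$$
where $ds$ is the uniform measure on the unit sphere of $V^\perp$. The whole space is balanced. A hyperplane is balanced exactly if $J$ is mirror symmetric about it. Related sets, on which all circular means of a function vanish, are studied in [15]. We will see that every $\nabla\bar J_\rho$ is tangent to every balanced subspace, and that there is a smallest balanced subspace. We call it the *core* $\mathcal A(J)$.

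The idea for reaching the maximizer is as follows. In each class, averages over large balls produce the vector field $-\mu(x-m)$. The unknown point $m$ therefore serves as a reference point. Running this field forward and backward magnifies a neighborhood of $m$. In this way, the value of a smoothed gradient at $m$ can be turned into a constant vector field. That field shifts the reference point, so the next gradient can be evaluated elsewhere. Repeating the procedure gives access to the entire core.

## 3 Control law and closed-loop system

Let $U_k,v_k\colon\mathbb R\to\mathbb R^n$, $k\in\mathbb N$, be the $2\pi$-periodic dither signals of [1]. For $n=2$, both equal $(\cos\tau,\sin\tau)$. We use only that $U_k$ is smooth, $v_k$ is continuous, $|U_k|=1$, $|v_k|\le1$, and
$$\lim_{k\to\infty}\frac1{2\pi}\int_0^{2\pi}\varphi(U_k(\tau))\,v_k(\tau)\,d\tau=\frac1{2\pi^{n-1}}\int_{\partial\mathbb B}\varphi(s)\,s\,ds. \tag{4}$$
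This is [1, Lemma 2] for smooth $\varphi$. The functionals on the left have norm at most one. Hence (4) holds for all continuous $\varphi$, uniformly on compact subsets of $C(\partial\mathbb B)$.

Fix $b,h>0$. For a smooth amplitude $a\colon[0,\infty)\to\mathbb R$, we apply
$$u=\frac{d}{dt}\big[a(t)U_k(\omega t)\big]+(\hat y-\eta)\,b\,v_k(\omega t),\qquad \dot\eta=h(\hat y-\eta). \tag{5}$$
For constant $a>0$, this is the control law of [1]. In terms of the center $\tilde x:=x-a(t)U_k(\omega t)$, the closed-loop system is
$$\dot{\tilde x}=(\hat y-\eta)\,b\,v_k(\omega t),\qquad \dot\eta=h(\hat y-\eta),\qquad \hat y=J\big(\tilde x+a(t)U_k(\omega t)\big)+d(t). \tag{6}$$
For $d=0$ and $k,\omega\to\infty$, we obtain the *averaged system*
$$\dot{\bar x}=F(a(t),\bar x),\qquad F(a,x):=\frac b{2\pi^{n-1}}\int_{\partial\mathbb B}J(x+as)\,s\,ds. \tag{7}$$
By (2), $F(a,\cdot)$ is a fixed positive multiple of $a\nabla\bar J_{|a|}$. In particular,
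$$F(-a,x)=-F(a,x). \tag{8}$$
In (7), a *schedule* is any measurable and locally bounded function $a$. All solutions exist for all $t\geq0$, because $F$ is globally Lipschitz in $x$ for bounded $a$.

**Remark 1.** By (8), a negative amplitude has the same effect on (7) as the radius $|a|$ combined with the gain $-b$. An adaptive amplitude defines a schedule along each trajectory. Our impossibility statements for (7) therefore cover adaptive amplitudes as well.

## 4 Main results

Let $G_\alpha$ be the centered Gaussian density with covariance $\alpha I$, and put
$$f_\alpha(z):=(G_\alpha*J)(m+z).$$
Let $\mathcal Q$ be the smallest set of maps $q\colon\mathcal C\to\mathbb R^n$ that contains $0$ and is closed under rational linear combinations and under the operations
$$q\mapsto\nabla f_\alpha(q),\qquad \alpha>0\text{ rational}. \tag{9}$$
We call its elements *programs* and enumerate them as $q_1,q_2,\dots$. An example is $\nabla f_1(3\nabla f_2(0))-\nabla f_1(0)$. The value of a program depends on $J$, but its coefficients do not. We usually omit the argument $J$.

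The first proposition identifies the points that programs can reach.

**Proposition 1.** *Let $J\in\mathcal C$. An affine subspace is balanced if and only if every $F(a,\cdot)$ is tangent to it. There is a smallest balanced subspace $\mathcal A(J)$, and it is the closure of $\{m+q:q\in\mathcal Q\}$.*

The second shows that a schedule can execute any program.

**Proposition 2.** *Let $j\in\mathbb N$, $R>0$, $\varepsilon\in(0,1]$, and let $q$ be a real linear combination of programs. There are positive constants $T,\lambda,\delta,M,\omega_0,k_0$ and a smooth $T$-periodic schedule, which vanishes on $[0,(1-\varepsilon)T]$ and near $0$ and $T$, with the following property. For all $J\in\mathcal C_j$, $\omega\ge\omega_0$, $k\ge k_0$, and $\|d\|\le\delta$, every solution of (6) with $|\tilde x(0)|,|\eta(0)|\le R$ satisfies*
$$|\tilde x(t)-m-q|\le e^{-\lambda t}\,|\tilde x(0)-m-q|+\varepsilon\qquad\text{for all }t\ge0, \tag{10}$$
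*and $\hat y,\eta$ are essentially bounded by $M$. This holds for every initial phase of the dither. The solutions of (7) with $|\bar x(0)|\le R$ also satisfy (10).*

The third shows that one combination of programs can select the best of finitely many candidates, simultaneously for all objectives.

**Proposition 3.** *Let $j,N\in\mathbb N$ and $\varepsilon>0$. There is a real linear combination $q$ of programs such that, for every $J\in\mathcal C_j$, the point $m+q$ has distance less than $\varepsilon$ from the convex hull of*
$$S(J):=\Big\{x\in\mathbb R^n:\ J(x)>\max_{i\le N}J(m+q_i)-\varepsilon\Big\}. \tag{11}$$

The proofs are in the Appendix. The propositions lead to the following condition.

**Assumption 1.** The function $J$ has a unique global maximizer $x_*$, and $x_*\in\mathcal A(J)$.

**Remark 2.** A unique maximizer lies on every hyperplane of mirror symmetry. It can therefore miss the core only if the core has codimension at least two.

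Moreover, Assumption 1 holds after an arbitrarily small perturbation of any $J\in\mathcal C$. Choose distinct radii $\rho_1,\dots,\rho_n\in(0,1)$ and functions $\psi_i\in C_c^\infty((0,1))$ with disjoint supports, $\psi_i(\rho_i)\neq0$, and $\int\psi_i(\rho)\rho^{n+1}d\rho=0$. Adding $\varepsilon\sum_i\psi_i(|x-m|)(x-m)_i$ to $J$ changes neither $\mu$ nor $m$. It makes
$$\det\big(F(\rho_1,m),\dots,F(\rho_n,m)\big)$$
a polynomial of degree $n$ in $\varepsilon$. If this determinant is nonzero, the core is $\mathbb R^n$ by Proposition 1. A sufficiently small additional bump at one global maximizer makes that maximizer unique and keeps the determinant nonzero.

**Theorem 1.** *There is a smooth schedule $a_*\colon[0,\infty)\to\mathbb R$, depending only on $n$, $b$, $h$, and the class $\mathcal C$, such that the following statements are equivalent for every $J\in\mathcal C$ with a unique global maximizer $x_*$.*

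1. *For every initial state there is a schedule, which may depend on $J$ and on that state, under which the solution of (7) comes arbitrarily close to $x_*$.*
2. *$x_*\in\mathcal A(J)$.*
3. *Under the schedule $a_*$, every solution of (7) converges to $x_*$.*

*There are also piecewise constant parameters $k(t)$ and $\omega(t)$, independent of $J$, such that, whenever these statements hold, every solution of (6) with $a=a_*$ and $d=0$ satisfies $\tilde x(t)\to x_*$. For class (Q), the measurement $\hat y$ is clipped here at a time-dependent level that is independent of $J$.*

*The set $\{t:a_*(t)\ne0\}$ has asymptotic density zero. Outside this set, the state $x$ of (1) equals $\tilde x$.*

*Proof.* Statement 3 implies statement 1. By Proposition 1, a solution of (7) that starts in $\mathcal A(J)$ remains there under every schedule. Hence statement 1 implies statement 2.

We construct $a_*$ and the dither parameters on successive intervals $[t_j,t_{j+1})$, starting from $t_1=0$. Suppose that they are defined up to time $t_j$. There is then a number $R_j$ that bounds the states of (6) and (7) at time $t_j$, for all $J\in\mathcal C_j$ and all initial states of norm at most $j$. For (7), this follows from the linear growth of $F$. For (6), it follows because $\hat y$ is uniformly bounded on $[0,t_j]$, either by the definition of $\mathcal C_j$ or by the earlier clipping levels.

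Let $q^{(j)}$ be given by Proposition 3 for $\mathcal C_j$, with $N=j$ and $\varepsilon=1/j$. Put $x_j:=m+q^{(j)}$. Apply Proposition 2 with $q^{(j)}$, $R_j$, and $\varepsilon=1/j$. From time $t_j$ on, use the resulting schedule and admissible values of $k$ and $\omega$. For class (Q), clip at the resulting level $M$. Continue for a whole number of periods, so large that $t_{j+1}\ge t_j+1$ and
$$e^{-\lambda(t_{j+1}-t_j)}\big(R_j+\max_{\mathcal C_j}|x_j|\big)\le1/j.$$
The amplitude vanishes near every $t_j$. Thus $a_*$ is smooth, and changing $k$ and $\omega$ causes no jump in $\tilde x$. On every initial segment of $[t_j,t_{j+1})$, the amplitude is nonzero for at most a fraction $1/j$ of the time. This proves the density statement.

Now let $J$ satisfy statement 2. By Proposition 1, $\max_{i\le j}J(m+q_i)\to J(x_*)$. The sets (11) therefore shrink to $x_*$, and $x_j\to x_*$.

Fix an initial state. For all large $j$, we have $J\in\mathcal C_j$, and the state at time $t_j$ is bounded by $R_j$. Proposition 2 then applies on $[t_j,t_{j+1}]$, and clipping is inactive there. It gives $|\tilde x(t_{j+1})-x_j|\le2/j$. On the next interval, (10) yields
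$$|\tilde x(t)-x_{j+1}|\le 3/j+|x_j-x_{j+1}|.$$
Hence $\tilde x(t)\to x_*$. The same estimates hold for $\bar x$, which proves statement 3. ∎

For a compact family of objectives, fixed dither frequencies suffice and no clipping is needed.

**Theorem 2.** *Let $\mathcal K$ be a compact subset of some $\mathcal C_j$ whose members satisfy Assumption 1, and let $R,\varepsilon>0$. There are a smooth periodic schedule and positive constants $\lambda,\delta,\omega_0,k_0$ with the following property. For all $J\in\mathcal K$, $\omega\ge\omega_0$, $k\ge k_0$, and $\|d\|\le\delta$, every solution of (6) with $|\tilde x(0)|,|\eta(0)|\le R$ is bounded and satisfies*
$$|\tilde x(t)-x_*|\le e^{-\lambda t}\,|\tilde x(0)-x_*|+\varepsilon\qquad\text{for all }t\ge0.$$

*Proof.* We may assume $\varepsilon\le1$. By compactness and uniqueness of the maximizers, there is $\varepsilon'\in(0,\varepsilon/6)$ such that $J(x)>J(x_*)-2\varepsilon'$ implies $|x-x_*|\le\varepsilon/6$, for all $J\in\mathcal K$. By Proposition 1 and Dini's theorem, there is $N$ such that $\max_{i\le N}J(m+q_i)\ge J(x_*)-\varepsilon'$ on $\mathcal K$. Proposition 3, applied with $N$ and $\varepsilon'$, gives $q$ with $|m+q-x_*|\le\varepsilon/3$ on $\mathcal K$. Now apply Proposition 2 with $\varepsilon/3$. ∎

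The sign changes of the amplitude cannot be avoided.

**Theorem 3.** *In each of the three classes, there are a smooth function $J_0$ and numbers $r,\kappa>0$ with the following property. Let $\chi$ be $\kappa$-Lipschitz with support in $3\mathbb B$, and let $J=J_0+\chi$. Then $J\in\mathcal C$, and the ball $r\mathbb B$ contains no global maximizer of $J$, but it is forward invariant for (7) under every nonnegative schedule. Some of these functions $J$ satisfy Assumption 1.*

The construction is given in Section 5.3.

**Remark 3.** A static preprocessing of the measurement removes the conditions at infinity. Let $J$ be any locally Lipschitz function for which a level $y_0<\sup J$ with a compact superlevel set is known. Then $\max\{J-y_0,0\}$ belongs to class (D) and has the same global maximizers. If $\hat y$ is replaced by $\max\{\hat y-y_0,0\}$, Theorems 1 and 2 apply with the core of this truncated function.

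## 5 Examples

### 5.1 Three sources

Let $n=2$ and $\varphi(x)=\max\{1-10|x|,0\}$. Consider
$$J(x)=3\varphi(x-z_1)+4\varphi(x-z_2)+w\,\varphi(x-z_3),$$
where $z_1=(1,0)$, $z_2=(0,1)$, $z_3=-(3/5,4/5)$, and $w\ge5$. This function belongs to class (D), and $x_*=z_3$.

For $w=5$, the first moment of $J$ on any circle about the origin is a multiple of $3z_1+4z_2+5z_3=0$. The core is $\{0\}$, and no schedule moves (7) away from the origin.

For $w>5$, the point $m=\frac{w-5}{w+7}z_3$ is closer to $z_3$ than to the other sources. Some circle about $m$ meets only the third source and has a nonzero first moment. The core is then not a point, so Assumption 1 holds by Remark 2.

### 5.2 Persistent ripples

The Rastrigin-type function
$$J(x)=-|x-m|^2+10\sum_i\cos(2\pi x_i)$$
belongs to class (Q). Suppose that $0<m_1<\dots<m_n<1/2$, so that the global maximizer is unique. The subspace $\mathcal A(J)-m$ contains $\nabla f_\alpha(0)$ and is invariant under $\nabla^2f_\alpha(0)$. It therefore contains $(\sin2\pi m_i)_i$ and is invariant under $\operatorname{diag}(\cos2\pi m_i)$. A Vandermonde determinant shows that the core is $\mathbb R^n$.

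Here the coordinates of (7) are uncoupled under every schedule. For this reason, the comparison in Appendix A.3 has to be made block by block.

### 5.3 A trap for nonnegative amplitudes

*Proof of Theorem 3.* For the classes (D), (P), and (Q), let $\varphi(\rho)$ be $e^{-\rho^2}$, $(1+\rho^2)^{-\gamma/2}$, and $-\rho^2$, respectively. Let $\psi\in C_c^\infty((1,2))$ be so large that
$$J_0(x):=\varphi(|x|)+\psi(|x|)\operatorname{Re}(x_1+\mathrm ix_2)^3$$
takes a value greater than $\varphi(0)+1$.

The second summand changes sign under the rotation by $\pi/3$ in the $(x_1,x_2)$-plane, and so do its ball averages. No nonzero polynomial of degree at most two has this property. These averages therefore vanish at the origin together with their first and second derivatives. By the divergence theorem, the ball average of $J_0$ of radius $\rho$ has gradient $0$ and Hessian $(\varphi'(\rho)/\rho)I$ at the origin. This Hessian is negative definite, uniformly for $0<\rho\le4$.

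Choose $r\in(0,1)$ small, and then $\kappa>0$ small. For every $J=J_0+\chi$ as in the theorem, we obtain
$$\langle x,\nabla\bar J_\rho(x)\rangle\le0\qquad\text{for }r/2\le|x|\le r,\quad 0<\rho\le4.$$
For $\rho>4$, the sphere in (2) does not meet $3\mathbb B$, so only the decreasing function $\varphi$ contributes. Pairing $s$ with $-s$ gives the same inequality. Thus $r\mathbb B$ is forward invariant under every nonnegative schedule.

For small $\kappa$, we have $J\in\mathcal C$, and all global maximizers satisfy $1<|x|<2$. The perturbations in Remark 2 give functions of this form that satisfy Assumption 1. ∎

## 6 Conclusions and outlook

Within each of the three classes, a time-varying amplitude can lead the averaged system from every initial state to a unique global maximizer exactly when that maximizer lies in the core. One schedule does this for all such objectives, and it must reverse the direction of the gradient flow at times.

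We have not bounded the search time, the amplitudes, or the dither frequencies, and the admissible disturbance level may be very small. Quantitative schedules are the main open problem. It also remains open whether an anisotropic quadratic trend can be treated without the preprocessing of Remark 3.

## Appendix: Proofs of Propositions 1–3

We fix $j$ throughout. All estimates are uniform for $J\in\mathcal C_j$.

### A.1 The reference point and the core

Let $K(z)=\kappa(|z|)$ be either a compactly supported Lipschitz function or a Gaussian. Writing $K$ as a superposition of indicator functions of balls gives
$$\nabla(K*J)=-\operatorname{vol}\mathbb B\int_0^\infty\kappa'(\rho)\,\rho^n\,\nabla\bar J_\rho\,d\rho. \tag{12}$$

**Lemma 1.** *There are bounded, compactly supported radial kernels $K_\rho$, independent of $J$, such that*
$$\nabla(K_\rho*J)(x)=Z(x)+O(1/\rho),\qquad Z(x):=-\mu(x-m),$$
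*as $\rho\to\infty$, locally uniformly in $x$. Each of these fields is a superposition of gradients of ball averages.*

*Proof.* For (Q), the bounded part of $J$ contributes $O(1/\rho)$ to (2). Hence $\nabla\bar J_\rho=Z+O(1/\rho)$.

For (P), insert
$$|z+\rho s|^{-\gamma}=\rho^{-\gamma}-\gamma\rho^{-\gamma-1}\langle z,s\rangle+O(\rho^{-\gamma-2}),\qquad z=x-m,$$
into (2). This gives $\rho^{\gamma+2}\nabla\bar J_\rho=Z+O(1/\rho)$.

For (D), take $K_\rho(z)=\frac12\max\{\rho^2-|z|^2,0\}$. Then (12) applies, and
$$\nabla(K_\rho*J)(x)=-\int_{|y-x|<\rho}(x-y)J(y)\,dy=Z(x)+O(1/\rho).\qquad∎$$

In particular, $\mu$ and $m$ are determined by $J$ and are continuous on $\mathcal C_j$. By dominated convergence, every program is then continuous on $\mathcal C_j$.

*Proof of Proposition 1.* For an affine subspace $\mathcal A=x_0+V$, consider the following properties.

- (a) $\mathcal A$ is balanced.
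- (b) Every $\nabla\bar J_\rho$ is tangent to $\mathcal A$.
- (c) Every $\nabla(G_\alpha*J)$ is tangent to $\mathcal A$.

To obtain (b) from (a), integrate in (2) first over the $V^\perp$-component of $s$, with its $V$-component fixed. Formula (12) shows that (b) implies (c).

Assume (c). On $\mathcal A$, the $V^\perp$-component of $\nabla(G_\alpha*J)$ is a positive multiple of the Gaussian convolution, along $\mathcal A$, of
$$x\mapsto\int_{V^\perp}e^{-|y|^2/(2\alpha)}J(x+y)\,y\,dy.$$
Gaussian convolution is injective on continuous functions of polynomial growth. This integral therefore vanishes for all $x\in\mathcal A$ and $\alpha>0$. Polar coordinates and uniqueness of the Laplace transform in $|y|^2$ give (3). Thus (a), (b), and (c) are equivalent.

Let $W=W(J)$ be the closure of $\{q(J):q\in\mathcal Q\}$. It is the smallest linear subspace with $\nabla f_\alpha(W)\subset W$ for all $\alpha>0$. By (c), the subspace $m+W$ is balanced. If $\mathcal A$ is any balanced subspace, then $Z$ is tangent to it by (b) and Lemma 1, so $m\in\mathcal A$. Property (c) now gives $m+W\subset\mathcal A$. ∎

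### A.2 Execution of programs

Let $\mathcal X$ be the space of maps $Y\colon\mathcal C_j\times\mathbb R^n\to\mathbb R^n$ whose $x$-derivatives of all orders exist and are jointly continuous. We equip it with uniform convergence of these derivatives on compact sets. The bracket $[X,Y]=(DY)X-(DX)Y$, taken for each $J$, is continuous on $\mathcal X$.

Let $\mathcal L$ be the closed Lie subalgebra generated by the fields $\nabla(K*J)$, where $K$ is smooth, radial, and compactly supported. Truncating $G_\alpha$ shows that $\nabla(G_\alpha*J)\in\mathcal L$. Convolving the kernels of Lemma 1 with a fixed radial mollifier shows that $Z\in\mathcal L$. We regard a program as a family of constant vector fields.

**Lemma 2.** *For every real linear combination $q$ of programs, the field $-\mu(x-m-q)$ belongs to $\mathcal L$.*

*Proof.* Call $Y\in\mathcal X$ *entire* if it extends to a continuous map on $\mathcal C_j\times\mathbb C^n$ that is holomorphic in $x$. The fields $\nabla(G_\alpha*J)$ are entire.

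Let $Y\in\mathcal L$ be entire, and let $X\in\mathcal L$ be affine in $x$. The pull-back of $Y$ by the time-$t$ flow of $X$ is then entire in $(t,x)$. Its Taylor series in $t$ is $\sum_l t^l\operatorname{ad}_X^lY/l!$, which converges in $\mathcal X$ by Cauchy's estimates. Hence the pull-back belongs to $\mathcal L$.

We show by induction that every program belongs to $\mathcal L$. Only the operation (9) needs attention. Suppose that $q\in\mathcal L$. Taking $X=q$ shows that $\mathcal L$ contains the entire field
$$Y(x):=\nabla(G_\alpha*J)(x+q).$$
Taking $X=Z$ shows that $\mathcal L$ contains
$$Y_l(x):=e^{l\mu}\,Y\big(m+e^{-l\mu}(x-m)\big)=e^{l\mu}Y(m)+E_l(x),\qquad l=0,1,2,\dots$$
The remainders $E_l$ form a bounded set in $\mathcal X$, by the mean value theorem and the chain rule.

The disk $|\zeta|\le e^{1/(2j)}$ and the segment $[e^{1/j},e^j]$ are disjoint, and their union has connected complement. By Runge's theorem, there are real polynomials $P(\zeta)=\sum_lc_l\zeta^l$ that tend uniformly to $0$ on the disk and to $1$ on the segment. The disk has radius greater than one, so Cauchy's estimates give $\sum_l|c_l|\to0$. Therefore
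$$\sum_lc_lY_l=P(e^\mu)\,Y(m)+\sum_lc_lE_l\ \longrightarrow\ Y(m)=\nabla f_\alpha(q)$$
in $\mathcal X$. This completes the induction. Finally, $-\mu(x-m-q)=Z+[Z,q]$. ∎

*Proof of Proposition 2.* Put
$$Y(x):=-\mu(x-m-q),\qquad R':=R+2\max_{\mathcal C_j}|m+q|+1,\qquad \varepsilon_1:=\frac{\varepsilon}{3j}.$$
We first find a number $0<\sigma<\min\{1/j,\varepsilon/(3R')\}$ and a schedule on an interval $[0,T]$ such that the solutions of (7) with $|\bar x(0)|\le R'$ satisfy
$$\max_{t\le T}|\bar x(t)-\bar x(0)|<\varepsilon_1,\qquad \big|\bar x(T)-\bar x(0)-\sigma Y(\bar x(0))\big|<\sigma\varepsilon_1. \tag{13}$$

*Step 1: Commutators.* By Lemma 2, there is a finite sum $Y'$ of iterated brackets of generators with $|Y'-Y|<\varepsilon_1/2$ on $\mathcal C_j\times R'\mathbb B$. Let $N$ be the largest length of these brackets.

If $B$ is a bracket of length $l$, the corresponding iterated commutator of time-$t$ flows maps $x$ to $x+t^lB(x)+O(t^{l+1})$; see [16]. The remainder is controlled by finitely many derivatives of the generators, so it is uniform on $\mathcal C_j$. Take $t=\sigma^{1/l}$ for each bracket and compose the commutators. We obtain a finite concatenation of flows of generators that moves $x$ by $O(\sigma^{1/N})$ and ends at
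$$x+\sigma Y'(x)+O(\sigma^{1+1/N}).$$
Fix $\sigma$ so small that this concatenation satisfies (13). By compactness, the inequalities hold with a uniform margin.

*Step 2: Amplitudes.* By (12) and (8), each generator is a limit of Riemann sums $\sum_iw_iF(a_i,\cdot)$ with $w_i>0$ and $a_i\in\mathbb R$, uniformly on compact sets. The fields in such a sum are uniformly Lipschitz. Up to a linear change of time, its flow is therefore the uniform limit of fast cyclic switching among the amplitudes $a_i$, with dwell times proportional to $w_i$. This gives a piecewise constant schedule that satisfies (13).

By Gronwall's inequality, (13) persists if we replace this schedule by a smooth one that has the same bound, is close in $L^1$, and vanishes near the endpoints. Since $F(0,\cdot)=0$, we may also put an arbitrarily long interval with $a=0$ in front. We then extend the schedule periodically.

*Step 3: The closed loop.* Choose $M\ge R$ such that $|J(x)|+1\le M$ whenever $|x|\le R'+1+\max|a|$. Let $\delta\le1$, $|\tilde x(0)|\le R'$, and $|\eta(0)|\le M$. As long as $|\tilde x|\le R'+1$, we have, almost everywhere,
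$$|\hat y|\le M,\qquad|\eta|\le M,\qquad|\dot{\tilde x}|\le2bM,\qquad|\dot\eta|\le2hM.$$
On one dither period, $\tilde x$, $\eta$, and $a$ thus vary by $O(1/\omega)$, independently of $k$. Freezing them on each dither period and using (4) gives
$$\tilde x(t)=\tilde x(0)+\int_0^tF(a(t'),\tilde x(t'))\,dt'+O(1/\omega+\delta)+o(1),\qquad t\le T.$$
Here $o(1)$ tends to zero as $k\to\infty$. The errors are uniform in $J$, in the initial state, and in the dither phase. For large $k,\omega$ and small $\delta$, Gronwall's inequality shows that $\tilde x$ stays in $(R'+1)\mathbb B$ up to time $T$ and also satisfies (13).

*Step 4: Iteration.* Let $e_l:=|\tilde x(lT)-m-q|$. By (13),
$$e_{l+1}\le(1-\sigma/j)\,e_l+\sigma\varepsilon/(3j).$$
By induction, $e_l\le e^{-l\sigma/j}e_0+\varepsilon/3$. In particular, $|\tilde x(lT)|\le R'$, so Step 3 applies on every period.

Put $\lambda:=\sigma/(jT)$. For $lT\le t\le(l+1)T$, we have $e^{-l\sigma/j}\le e^{-\lambda t}+\sigma$. Together with $\sigma e_0\le\varepsilon/3$ and the first inequality in (13), this gives (10). The same iteration applies to (7). ∎

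### A.3 Comparison of objective values

A *bounded pointwise limit* is the pointwise limit of a uniformly bounded sequence of maps on $\mathcal C_j$. Let $\hat{\mathcal Q}$ be the smallest set of bounded maps $\mathcal C_j\to\mathbb R^n$ that contains the programs and is closed under such limits. By minimality, $\hat{\mathcal Q}$ is a real vector space, it is closed under (9), and its elements satisfy $p(J)\in W(J)$.

**Lemma 3.** *Let $\alpha>0$ be rational and $p,p'\in\hat{\mathcal Q}$. There is $p''\in\hat{\mathcal Q}$ such that*
$$f_\alpha(p'')\ge\max\{f_\alpha(p),f_\alpha(p')\}\qquad\text{for every }J\in\mathcal C_j.$$

*Proof.* Since $\nabla f_\beta(W)\subset W$, the symmetric matrices $\nabla^2f_\beta(z)$ and their directional derivatives $\nabla^3f_\beta(z)[v]$ map $W$ into $W$ for all $z,v\in W$. We regard them as operators on $W$.

Enumerate the pairs $(\beta,q)$, with $\beta>0$ rational and $q\in\mathcal Q$, by $l=1,2,\dots$. Let $H_l$ and $\Gamma_l$ be the restrictions of $\nabla^2f_\beta(q)$ and $\nabla^3f_\beta(q)$ to $W$, multiplied by positive constants so that their norms are at most $2^{-l-1}$ on $\mathcal C_j$.

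For each $J$, decompose $W=\bigoplus_iW_i$ orthogonally into minimal nonzero subspaces that are invariant under all $H_l$. Let $\Pi_i$ be the orthogonal projections. We need no regularity of this decomposition in $J$. The values of the programs are dense in $W$, so the mixed second derivatives between different blocks vanish on all of $W$. Hence
$$f_\beta(z)=\sum_if_{\beta,i}(\Pi_iz)+f_\beta(0)\qquad\text{for }z\in W, \tag{14}$$
with smooth functions $f_{\beta,i}$ on $W_i$.

**Claim 1.** *On each block $W_i$, some $\Gamma_l$ is nonzero.*

Otherwise, every $f_{\beta,i}$ is a polynomial of degree at most two. The function $f_\beta(z)+\frac{\mu'}2|z|^2$ is bounded, where $\mu'=\mu$ for class (Q) and $\mu'=0$ for the other classes. It follows that $f_{\beta,i}(z)=-\frac{\mu'}2|z|^2+\text{const}$. By (14), the orthogonal complement of $W_i$ in $W$ is then invariant under every $\nabla f_\beta$. This contradicts the minimality of $W$.

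**Claim 2.** *The operators on $W$ that commute with all $H_l$ are exactly the linear combinations of the $\Pi_i$.*

Let $A$ be such an operator. By density and differentiation, it commutes with every $\Gamma_l[v]$, $v\in W$. The same holds for $A^\top$ and for all $\Pi_{i'}A\Pi_i$.

Let $i'\ne i$ and $v\in W_i$. By (14), the range of $\Gamma_l[v]$ lies in $W_i$, and $\Gamma_l[v]$ vanishes on $W_{i'}$. Thus
$$\Pi_{i'}A\Pi_i\,\Gamma_l[v]=\Gamma_l[v]\,\Pi_{i'}A\Pi_i=0.$$
By Claim 1, the operator $\Pi_{i'}A\Pi_i$ has a nonzero kernel in $W_i$. This kernel is invariant under all $H_l$, so $\Pi_{i'}A\Pi_i=0$.

It remains to consider a single block. The symmetric part of $A$ is scalar there, because its eigenspaces are invariant. The skew part $A'$ satisfies
$$\Gamma_l(A'u,v,w)=-\Gamma_l(u,A'v,w).$$
Moving $A'$ cyclically through the three arguments of this symmetric tensor gives $\Gamma_l(A'u,v,w)=0$. The range of $A'$ is invariant, and by Claim 1 it cannot be the whole block. Hence $A'=0$.

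**Claim 3.** *Let $v,g\in\hat{\mathcal Q}$. For each $J$, let $P$ be the sum of those $\Pi_i$ for which $\langle\Pi_iv,g\rangle>0$. Then $Pv\in\hat{\mathcal Q}$.*

Let $\mathcal B$ be the set of bounded families of operators on the spaces $W(J)$ that map $\hat{\mathcal Q}$ into itself. It is a unital algebra and is closed under bounded pointwise limits. Difference quotients in (9) show that $\nabla^2f_\beta(p)\in\mathcal B$ for every $p\in\hat{\mathcal Q}$. A second difference quotient shows that $\Gamma_l[w]\in\mathcal B$ for every $w\in\hat{\mathcal Q}$.

For each $J$, define two linear maps on the space of operators on $W$ by
$$\mathsf D(A):=\sum_l\big(H_l^2A-2H_lAH_l+AH_l^2\big),\qquad \Theta(ww'^\top):=\sum_l\Gamma_l[w]\,\Gamma_l[w'].$$
For the Hilbert–Schmidt inner product, $\mathsf D$ is symmetric and
$$\langle\mathsf DA,A\rangle=\sum_l\|H_lA-AH_l\|^2\le\tfrac13\|A\|^2.$$
The powers $(I-\mathsf D)^N$ are therefore contractions that converge to the orthogonal projection $\mathsf E$ onto the kernel of $\mathsf D$. By Claim 2,
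$$\mathsf E(A)=\sum_i\frac{\operatorname{tr}(\Pi_iA)}{\dim W_i}\,\Pi_i.$$
Since $\mathsf D$ preserves $\mathcal B$, so does $\mathsf E$.

Let $\mathcal R$ be the smallest vector space that contains the families $ww'^\top$ with $w,w'\in\hat{\mathcal Q}$ and is closed under bounded pointwise limits. Multiplication by $H_l$ from either side preserves $\mathcal R$, and hence $\mathsf E$ does too. Moreover, $\Theta$ maps $\mathcal R$ into $\mathcal B$. It follows that
$$B:=\mathsf E\,\Theta\,\mathsf E(vg^\top)\in\mathcal B.$$

We have $\Theta(\Pi_i)=\sum_l\sum_e\Gamma_l[e]^2$, where $e$ runs through an orthonormal basis of $W_i$. This operator acts only on $W_i$, and its trace is positive by Claim 1. Therefore
$$B=\sum_ic_i\,\langle\Pi_iv,g\rangle\,\Pi_i\qquad\text{with }c_i=c_i(J)>0.$$
On a bounded interval, the indicator function of $(0,\infty)$ is a bounded pointwise limit of polynomials. Applying these polynomials to $B$ gives $P\in\mathcal B$, which proves Claim 3.

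To finish the proof of the lemma, take
$$v:=p'-p,\qquad g:=\int_0^1\nabla f_\alpha(p+tv)\,dt.$$
Riemann sums show that $g\in\hat{\mathcal Q}$. By (14),
$$\langle\Pi_iv,g\rangle=f_{\alpha,i}(\Pi_ip')-f_{\alpha,i}(\Pi_ip).$$
Thus $p'':=p+Pv$ takes the better of $p$ and $p'$ in every block. It belongs to $\hat{\mathcal Q}$ by Claim 3, and (14) gives the asserted inequality. ∎

*Proof of Proposition 3.* Choose a rational $\alpha>0$ so small that $|G_\alpha*J-J|\le\varepsilon/3$ on $\mathbb R^n$ for all $J\in\mathcal C_j$. Repeated use of Lemma 3 gives $p\in\hat{\mathcal Q}$ with $f_\alpha(p)\ge\max_{i\le N}f_\alpha(q_i)$. Hence $m+p\in S(J)$ for every $J\in\mathcal C_j$.

The map $p$ may be discontinuous. To replace it by a combination of programs, define
$$\Psi(J,z):=\operatorname{dist}\big(m+z,\operatorname{conv}S(J)\big).$$
This function is convex and $1$-Lipschitz in $z$. It is upper semicontinuous in $(J,z)$, because a finite subset of $S(J)$ remains in $S(J')$ for all $J'$ near $J$.

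Let $\nu$ be a Borel probability measure on $\mathcal C_j$. By dominated convergence and minimality, every element of $\hat{\mathcal Q}$ lies in the $L^1(\nu)$-closure of $\mathcal Q$. Since $\Psi(J,p(J))=0$, we obtain
$$\inf_{q\in\operatorname{span}\mathcal Q}\int\Psi(J,q(J))\,d\nu(J)=0.$$

The integral is convex in $q$. It is affine and upper semicontinuous in $\nu$, and the probability measures on $\mathcal C_j$ form a weakly compact convex set. Under these conditions, Fan's minimax theorem [17] allows us to exchange the infimum over $q$ and the maximum over $\nu$. Therefore
$$\inf_{q\in\operatorname{span}\mathcal Q}\ \max_{J\in\mathcal C_j}\Psi(J,q(J))=\max_\nu\ \inf_{q\in\operatorname{span}\mathcal Q}\int\Psi(J,q(J))\,d\nu(J)=0.$$
Any $q$ for which the maximum on the left is less than $\varepsilon$ has the required property. ∎
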